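\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Exact asymptotics of the best null space coefficients and Gelfand widths for low-rank matrix recovery when $n_2\ll m\ll n_1n_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subparagraph{Abstract.}
We ask how good the robust null space property (RNSP) of an arbitrary linear map from $\R^{n_1\times n_2}$ to $\R^m$ can be, where $n_1\le n_2$. If $k\to\infty$, $kn_2/m\to0$ and $m/(n_1n_2)\to0$, we prove that the smallest possible tail coefficient of the RNSP of order $k$ is $(1+o(1))(\sqrt{n_1}+\sqrt{n_2})\sqrt{k/m}$. Gaussian maps attain this value, so in this regime no design improves on them, whatever the aspect ratio. In the same regime, the error constants of regularized nuclear norm minimization with a Gaussian map are within a factor $2+o(1)$ of those of every equally normalized map with every decoder. The proof is a converse to Gordon's escape theorem that applies to every subspace. It also gives the exact asymptotics of the Euclidean Gelfand widths of Schatten $p$-balls ($1\le p<2$) and $\ell_p$-balls ($1<p<2$) whenever the width and the relative codimension tend to zero. For the $\ell_1$-ball in $\R^N$ it gives the sharp form $\sqrt{2\log(N/m)/m}$ of the Kashin--Garnaev--Gluskin theorem, when first $m$ and then $N/m$ tend to infinity.

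\section{Introduction}
Low-rank matrix recovery is the task of reconstructing a nearly low-rank matrix $X\in\R^{n_1\times n_2}$, $n_1\le n_2$, from
\begin{align*}
\bm b=\A(X)+\bm e,\qquad \|\bm e\|_2\le\epsilon,
\end{align*}
where $\A(X)=(\ip{A^{(i)}}{X})_{i=1}^m$ and $m\ll n_1n_2$. A standard estimator is a solution $X^\sharp$ of the regularized nuclear norm minimization (RNNM) model
\begin{align}\label{RNNM}
\min_{Z\in\R^{n_1\times n_2}}~\|Z\|_*+\frac1{2\lambda}\|\bm b-\A(Z)\|_2^2 ,
\end{align}
or of its constrained version \cite{RFP,CP}. Writing $X_{[k]}$ for a best rank-$k$ approximation of $X$, one wants a bound
\begin{align}\label{error}
\|X^\sharp-X\|_F\le C_1\frac{\|X-X_{[k]}\|_*}{\sqrt k}+C_2\epsilon
\end{align}
that holds for all $X$ and $\bm e$. Such bounds come from the following property.

\begin{definition}
The map $\A$ has the robust null space property (RNSP) of order $k$ with coefficients $\beta_1,\beta_2$ if
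\begin{align*}
\|H_{[k]}\|_F\le\beta_1\|\A(H)\|_2+\beta_2\frac{\|H-H_{[k]}\|_*}{\sqrt k}\qquad\text{for all }H\in\R^{n_1\times n_2}.
\end{align*}
\end{definition}

Wang, Zhang and Wang \cite{WZW} bounded the error of \eqref{RNNM} in terms of $\beta_1$ and $\beta_2<1$. They estimated both coefficients from restricted isometry constants, and noted that determining their values is an open problem. The sharp restricted isometry conditions are now known for the constrained model \cite{CZ,ZL} and for \eqref{RNNM} \cite{Zhang}. All these results guarantee a certain quality for a given map. They leave open how good a map with $m$ measurements can possibly be.

The benchmark is a Gaussian map. For it, Gordon's escape theorem \cite{Gordon} gives $\beta_2\le(1+o(1))\tau\sqrt k$ when $kn_2\ll m$ (see also \cite{KKRT}), where throughout
\begin{align*}
\tau=\frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt m}.
\end{align*}
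Lower bounds for all maps belong to the theory of Gelfand widths. The orders of these widths were found for $\ell_p$-balls by Kashin, Gluskin and Garnaev \cite{Kashin,Gluskin,GG}, see also \cite{FPRU}. For Schatten balls they were found by Carl and Defant \cite{CD}, with extensions in \cite{CK,HPV}. These results hold up to constant factors. They do not decide whether a carefully designed map can match a random one with, say, half as many measurements. To our knowledge, this question and the exact asymptotics of the widths have remained open.

We make two contributions. First, we show that if $k$, $m/n_2$ and $n_1n_2/m$ tend to infinity, then \emph{every} linear map has $\beta_2\ge(1-o(1))\tau\sqrt k$, and every decoder has $C_1\ge(1-o(1))\tau\sqrt k$. When also $kn_2\ll m$, Gaussian maps therefore have asymptotically optimal coefficients, and \eqref{RNNM} with $\lambda=\tau\epsilon$ is optimal within a factor $2+o(1)$. Second, we show that Gordon's bound is the exact asymptotic value of the Euclidean Gelfand width of Schatten $p$-balls ($1\le p<2$) and $\ell_p$-balls ($1<p<2$), provided that the width and the relative codimension tend to zero. For the nuclear ball of $n\times n$ matrices with $n\ll m\ll n^2$, the width is $(2+o(1))\sqrt{n/m}$. For the $\ell_1$-ball we find the exact constant in an iterated limit.

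Both contributions rest on one construction. Given any subspace $Y$, we build a matrix of bounded rank such that the error of approximating it from $Y$ is at least as large as a Gaussian matrix, as measured by a convex potential. We add matrices of rank at most two one at a time, and choose them from a distribution whose covariance is proportional to the Hessian of the potential. The use of a potential with low-rank updates is inspired by the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Letting the potential follow the heat flow is the idea of Lindeberg's replacement method.

Section \ref{S2} contains the notations and three lemmas, the third of which is this construction. Section \ref{S3} treats the RNSP and the RNNM model, Section \ref{S4} treats Gelfand widths, and Section \ref{S5} concludes.

\section{Notations and preliminaries}\label{S2}
\subsection{Notations}
We handle matrices and vectors together. The space $\mathcal E$ and the numbers $n,\nu$ are either
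\begin{align*}
\mathcal E=\R^{n_1\times n_2},\quad(n,\nu)=(n_1,n_2),\qquad\text{or}\qquad\mathcal E=\R^N,\quad(n,\nu)=(N,1).
\end{align*}
In both cases $N=n\nu$ is the dimension of $\mathcal E$. A vector is regarded as a diagonal matrix, so its singular values are the moduli of its entries and its rank is the size of its support.

Every $Z\in\mathcal E$ has $n$ singular values $\sigma_i(Z)$, and $\|Z\|_p$ denotes their $\ell_p$ norm. Thus $\|Z\|_1=\|Z\|_*$, $\|Z\|_2=\|Z\|_F$, and $\|Z\|_\infty$ is the operator norm. We always take $1\le p<2$ and $1/p+1/q=1$. We denote by $G$ a standard Gaussian element of $\mathcal E$ and by $\xi$ a standard normal variable, and we put $\omega_q=\E\|G\|_q$. For matrices, $\omega_\infty\le\sqrt{n_1}+\sqrt{n_2}$ \cite[Chapter 9]{FR}.

A function $g:\R\to\R$ is \emph{admissible} if $g(x)=cx^2+g_0(x)$, where $c>0$, $g_0(0)=g_0'(0)=0$, and $g_0''$ is even, nonnegative, smooth and compactly supported. For such $g$ we put $\Lambda=\sup g''$ and
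\begin{align*}
f(Z)=\sum_{i=1}^ng(\sigma_i(Z)),\qquad V_t(Z)=\E f\big(Z+\sqrt{t/\nu}\,G\big)\quad(t\ge0).
\end{align*}
Hessians are viewed as operators on $\mathcal E$, and $B\otimes B$ is the operator $Z\mapsto\ip BZB$. In this section, $C$ denotes constants that depend only on $g$, $p$ and the number $a$ in Lemma \ref{L3}.

\subsection{Three key lemmas}
The first lemma supplies all our upper bounds. Part (i) is Gordon's theorem \cite{Gordon}, see \cite[Theorem 9.21]{FR}, and part (ii) is a standard consequence.

\begin{lemma}\label{L1}
Let $\A:\mathcal E\to\R^m$ be a Gaussian map, that is, one with independent $\mathcal N(0,1/m)$ entries.

(i) If $S$ is a closed subset of the unit sphere and $u>0$, then with probability at least $1-e^{-u^2/2}$,
\begin{align*}
\sqrt m\,\min_{H\in S}\|\A(H)\|_2\ge\sqrt{m-1}-\E\max_{H\in S}\ip GH-u .
\end{align*}

(ii) With probability at least $1-\lceil\sqrt m\rceil e^{-\sqrt m/2}$, every $H\in\mathcal E$ satisfies
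\begin{align}\label{gordon}
(1-3m^{-1/4})\|H\|_F\le\|\A(H)\|_2+\frac{\omega_q}{\sqrt m}\|H\|_p .
\end{align}
\end{lemma}

\begin{proof}[Proof of (ii)]
Apply (i) with $u=m^{1/4}$ to the sets $S_j=\{H:\|H\|_F=1,\ \omega_q\|H\|_p\le j\}$ for $1\le j\le\lceil\sqrt m\rceil$. The expected maximum over $S_j$ is at most $j$. For a unit $H$ with $\omega_q\|H\|_p\le\sqrt m$, use $j=\lceil\omega_q\|H\|_p\rceil$. For all other unit $H$ the claim is trivial.
\end{proof}

The second lemma collects the properties of the potential. By part (iv), its Hessian is a multiple of the covariance of a random matrix of rank at most two.

\begin{lemma}\label{L2}
Let $g$ be admissible, $t,t'\ge0$ and $Z,Z'\in\mathcal E$, and put $\M=\nabla^2V_t(Z)$.

(i) $2cI\preceq\M\preceq\Lambda I$, and $|\ip{\M U}{W}|\le C\|U\|_p\|W\|_q$ for all $U,W$.

(ii) $\|(\nabla^2V_t(Z')-\M)U\|_F\le C\|Z'-Z\|_\infty\|U\|_F$ for all $U$.

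(iii) $\partial_tV_t(Z)=\tr\M/(2\nu)\le\Lambda n/2$, and
\begin{align*}
|\tr\nabla^2V_{t'}(Z')-\tr\M|\le C\nu\sqrt n\,\big(\|Z'-Z\|_F+\sqrt{n|t'-t|}\big).
\end{align*}

(iv) There is a finitely supported random $B\in\mathcal E$ with $\|B\|_F=1$, $\rank B\le2$ and $\E[B\otimes B]=\M/\tr\M$.
\end{lemma}

\begin{proof}
We first take $t=t'=0$ and postpone the formula for $\partial_tV_t$. For vectors, $\nabla^2f(Z)$ is diagonal with entries $g''(Z_i)$, and all claims are immediate.

For matrices, $f(Z)=\frac12\tr g(\widetilde Z)$, where $\widetilde Z=\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. Let $u_i,v_j$ be full orthonormal systems of singular vectors of $Z$, and put $h(x,y)=\int_0^1g''(rx+(1-r)y)\,dr$. The Daleckii--Krein formula \cite[Section V.3]{Bhatia}, applied to $\widetilde Z$, shows that $\nabla^2f(Z)$ has the following orthonormal eigenbasis and eigenvalues (see also \cite{CST}):
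\begin{align*}
u_iv_i^T&:\quad h(\sigma_i,\sigma_i)&&(i\le n_1),\\
(u_iv_j^T\pm u_jv_i^T)/\sqrt2&:\quad h(\sigma_i,\pm\sigma_j)&&(i<j\le n_1),\\
u_iv_j^T&:\quad h(\sigma_i,0)&&(i\le n_1<j\le n_2).
\end{align*}
This proves (iv) and the first part of (i). The function $h$ is Lipschitz, and each $\sigma_i$ occurs in at most $2\nu$ eigenvalues. The trace estimate in (iii) thus follows from Mirsky's inequality $\sum_i(\sigma_i(Z)-\sigma_i(Z'))^2\le\|Z-Z'\|_F^2$.

By Fourier inversion, $g_0(x)=\int(1-\cos wx)w^{-2}\phi(w)\,dw$ for a Schwartz function $\phi$. Duhamel's formula and H\"older's inequality bound the $j$th derivative of $Z\mapsto\tr e^{iw\widetilde Z}$ in the directions $U_1,\dots,U_j$ by $2|w|^j\prod_l\|U_l\|_{p_l}$ whenever $\sum_l1/p_l=1$. The exponents $(p,q)$ give the second part of (i), and the exponents $(\infty,2,2)$ give (ii).

For general $t,t'$ we average over $G$. In (iii) we use $\E\|G\|_F\le\sqrt{n\nu}$ and $|\sqrt t-\sqrt{t'}|\le\sqrt{|t-t'|}$, and in (iv) we use Carath\'eodory's theorem. The formula for $\partial_tV_t$ is the heat equation.
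\end{proof}

The third lemma is the converse to Lemma \ref{L1}. Its hypothesis involves only the Gaussian element $G$, while its conclusion holds for every map.

\begin{lemma}\label{L3}
Let $g$ be admissible, $a>0$, $0<\theta<1$, and $K=\{Z\in\mathcal E:\|Z\|_q\le an^{1/q}\}$. There is an integer $k_1=k_1(g,p,a,\theta)$ with the following property. If $k_1\nu n^{2/q}\le m\le N$ and
\begin{align}\label{hyp}
\max_{Z\in K}\frac{f(Z)}n\le\frac{\E f(G/\sqrt\nu)}n-\Lambda\frac mN-\theta,
\end{align}
then the kernel of every linear map $\A:\mathcal E\to\R^m$ contains some $H\ne0$ with
\begin{align}\label{concl}
\|H_{[k_1]}\|_F\ge(1-\theta)\,an^{1/q}\sqrt{\frac\nu m}\,\|H\|_p .
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ be a subspace of dimension $m$ that contains $(\ker\A)^\perp$. Define
\begin{align*}
\Phi(X,t)=\min\{V_t(Z):Z\in(X+Y)\cap K\},
\end{align*}
with the value $+\infty$ if the set is empty. For a parameter $0<\eta<1/2$, put $J=\lceil\eta^{-2}\rceil$ and
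\begin{align*}
b_0=1,\qquad s_j=(\eta/b_{j-1})^2,\qquad b_j=(\eta\sqrt{s_j})^{-p/(2-p)}\qquad(1\le j\le J).
\end{align*}
Then $b_0<b_1<\dots<b_J$ and $\eta^2=s_1>\dots>s_J$. The constants $C$ do not depend on $\eta$, and $k_1$ will be large in terms of $\eta$.

\medskip\noindent\textbf{Claim.} \emph{Suppose that $t\ge\eta^2$, $\|X\|_F^2\le2m/\nu$ and $\Phi(X,t)<\infty$. Then there are $s\in\{s_1,\dots,s_J\}$ and $X'$ with $\rank(X'-X)\le2$ such that}
\begin{align}
\|X'\|_F^2&\le\|X\|_F^2+(1+2\eta)sm/\nu,\label{claim1}\\
\Phi(X',t-s)&\ge\Phi(X,t)-sn(\Lambda m/N+C\eta).\label{claim2}
\end{align}

We first deduce the lemma. Since $V_1$ is even and convex, $\Phi(0,1)=V_1(0)=\E f(G/\sqrt\nu)$. Start at $(X,t)=(0,1)$ and apply the claim repeatedly, until $\Phi=\infty$ or $t<\eta^2$. This takes at most $1/s_J$ steps, and $\|X\|_F^2\le(1+2\eta)m/\nu$ throughout. If the final value of $\Phi$ were finite, then \eqref{claim2} and $V_t\le f+\Lambda nt/2$ would give
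\begin{align*}
\max_Kf\ge\E f(G/\sqrt\nu)-n(\Lambda m/N+C\eta).
\end{align*}
We fix $\eta\le\theta$ so small that this contradicts \eqref{hyp}.

Hence the final $X$ satisfies $(X+Y)\cap K=\emptyset$, and $\rank X\le2/s_J\le k_1$. By duality there is $H\in Y^\perp\subseteq\ker\A$ with $\|H\|_p=1$ and $\ip XH>an^{1/q}$. Von Neumann's trace inequality gives $\ip XH\le\|X\|_F\|H_{[k_1]}\|_F$, and \eqref{concl} follows because $(1+2\eta)^{-1/2}\ge1-\theta$.

It remains to prove the claim. Let $Z$ attain $\Phi(X,t)$. Put $\M=\nabla^2V_t(Z)$ and $\kappa=\tr\M/m$, and let $B$ be as in Lemma \ref{L2}(iv). All expectations below are over $B$.

\medskip\noindent\textbf{Step 1: choice of the step size.}
Let $W_1,\dots,W_m$ be a basis of $Y$ with $\ip{\M W_i}{W_l}=\delta_{il}$, and define
\begin{align*}
T=\kappa\sqrt{m/\nu}\,\sum_{i=1}^m\ip B{W_i}W_i .
\end{align*}
By the pigeonhole principle there is an index $j$ for which the singular values of $T$ in $(b_{j-1},b_j]$ contribute at most a fraction $1/J\le\eta^2$ of $\E\|T\|_F^2$. Set
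\begin{align*}
s=s_j,\qquad\alpha=\sqrt{sm/\nu},\qquad U=\sqrt s\,T .
\end{align*}
We will take $X'=X\pm\alpha B$ for a suitable value of $B$. Note that $\alpha^2=snm/N$ and $\alpha^2\kappa\le\Lambda sn$.

The definition of $U$ and the covariance of $B$ give
\begin{gather}
\ip{\M U}W=\alpha\kappa\ip BW\quad\text{for all }W\in Y,\label{U1}\\
\E\ip{\M U}U=\alpha^2\kappa,\qquad
\E\ip{\M U}B=\frac{\alpha}{m}\sum_i\ip{\M^2W_i}{W_i}\le\alpha\Lambda .\label{U2}
\end{gather}
Write $U=U_1+U_2+U_3$, where the three parts carry the singular values of $U$ in $[0,\eta]$, in $(\eta,\sqrt s\,b_j]$ and in $(\sqrt s\,b_j,\infty)$. Recall that $\eta=\sqrt s\,b_{j-1}$. We have
\begin{align}\label{U3}
\E\|U\|_F^2\le Csn,\qquad\E\|U_2\|_F^2\le C\eta^2sn,\qquad n^{1/q}\,\E\|U_3\|_p\le C\eta sn .
\end{align}
The first bound follows from \eqref{U2} and $\M\succeq2cI$, and the second from the choice of $j$. For the third, use $\|U_3\|_p^p\le(\sqrt s\,b_j)^{p-2}\|U\|_F^2$, Jensen's inequality and $b_j^{1-2/p}=\eta\sqrt s$.

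\medskip\noindent\textbf{Step 2: a lower bound for every response.}
Fix a value of $B$, and let $\Delta\in(\alpha B+Y)\cap2K$. Define
\begin{align*}
D(\Delta)&=V_t(Z+\Delta)-V_t(Z)-\ip{\nabla V_t(Z)}\Delta,\\
Q(\Delta)&=V_{t-s}(Z+\Delta)-V_t(Z)-\ip{\nabla V_t(Z)}\Delta .
\end{align*}
Lemma \ref{L2}(i) and (iii) give $Q(\Delta)\ge c\|\Delta\|_F^2-\Lambda sn/2$. So either $Q(\Delta)\ge0$ or $\|\Delta\|_F^2\le Csn$. Assume the latter. Since $\sqrt s\le\eta$ and $s\tr\M/\nu=\alpha^2\kappa$, Lemma \ref{L2}(iii) yields
\begin{align}\label{QD}
Q(\Delta)\ge D(\Delta)-\tfrac12\alpha^2\kappa-C\eta sn .
\end{align}

The matrix $\Delta$ need not be small in operator norm, so we cannot expand $D$ along $\Delta$. We use instead the tangent plane of the convex function $V_t$ at $Z-U_1$. With Lemma \ref{L2}(ii) and $\|U_1\|_\infty\le\eta$, this gives
\begin{align}\label{D1}
D(\Delta)&\ge D(-U_1)+\ip{\nabla V_t(Z-U_1)-\nabla V_t(Z)}{\Delta+U_1}\nonumber\\
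&\ge-\ip{\M U_1}\Delta-\tfrac12\ip{\M U_1}{U_1}-C\eta\big(sn+\|U\|_F^2\big).
\end{align}
Put $R=U_2+U_3$. Expanding $U=U_1+R$ and dropping the term $\frac12\ip{\M R}R\ge0$, we get
\begin{align}\label{D2}
-\ip{\M U_1}\Delta-\tfrac12\ip{\M U_1}{U_1}\ge-\ip{\M U}\Delta-\tfrac12\ip{\M U}U+\ip{\M R}{\Delta+U_1}.
\end{align}
Since $\|\Delta+U_1\|_q\le(2a+1)n^{1/q}$, Lemma \ref{L2}(i) shows that
\begin{align}\label{D3}
|\ip{\M R}{\Delta+U_1}|\le C\|U_2\|_F\big(\sqrt{sn}+\|U\|_F\big)+Cn^{1/q}\|U_3\|_p .
\end{align}
Next we apply \eqref{U1} to $W=\alpha B-\Delta\in Y$, and use $|\ip B\Delta|\le\|B\|_p\|\Delta\|_q\le2\sqrt2\,an^{1/q}$. For large $k_1$ we have $\alpha\ge n^{1/q}/\eta$, and therefore
\begin{align}\label{D4}
-\ip{\M U}\Delta=\alpha^2\kappa-\alpha\kappa\ip B\Delta-\alpha\ip{\M U}B\ge\alpha^2\kappa-\alpha\ip{\M U}B-C\eta sn .
\end{align}
Combining \eqref{QD}--\eqref{D4}, we conclude that in either case $Q(\Delta)\ge\min\{0,\ell(B)\}$, where
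\begin{align*}
\ell(B)={}&\tfrac12\alpha^2\kappa-\tfrac12\ip{\M U}U-\alpha\ip{\M U}B\\
&-C\Big[\eta\big(sn+\|U\|_F^2\big)+\|U_2\|_F\big(\sqrt{sn}+\|U\|_F\big)+n^{1/q}\|U_3\|_p\Big].
\end{align*}
Since $U$ is linear in $B$, we have $\ell(-B)=\ell(B)$. The same bound thus holds for $\Delta\in(-\alpha B+Y)\cap2K$.

\medskip\noindent\textbf{Step 3: choice of $B$.}
By \eqref{U2}, the first two terms of $\ell$ cancel in expectation. With \eqref{U3} and the Cauchy--Schwarz inequality we obtain
\begin{align*}
\E\,\ell(B)\ge-\alpha^2\Lambda-C\eta sn .
\end{align*}
Moreover $\E\ip XB^2\le\Lambda\|X\|_F^2/(2cN)\le C\alpha^2/(sN)$, and $N\ge k_1$. For large $k_1$, the event $|\ip XB|>\eta\alpha$ therefore has probability at most $\eta^2$.

The positive part of $\ell$ is at most $\frac12\alpha^2\kappa+\alpha\sqrt{\Lambda\ip{\M U}U}$, whose $L^2$ norm is at most $Csn$. So this event contributes at most $C\eta sn$ to $\E\,\ell(B)$. Hence some value of $B$ satisfies
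\begin{align}\label{goodB}
|\ip XB|\le\eta\alpha,\qquad\ell(B)\ge-\frac{\alpha^2\Lambda+C\eta sn}{1-\eta^2}\ge-sn(\Lambda m/N+C\eta).
\end{align}
For this $B$, both $X_\pm=X\pm\alpha B$ satisfy \eqref{claim1}.

\medskip\noindent\textbf{Step 4: choice of the sign.}
If one of the values $\Phi(X_\pm,t-s)$ is infinite, we are done. Otherwise let them be attained at $Z+\Delta_\pm$, so that $\Delta_\pm\in(\pm\alpha B+Y)\cap2K$. The midpoint of these two minimizers lies in the convex set $(X+Y)\cap K$, over which $Z$ minimizes $V_t$. Thus $\ip{\nabla V_t(Z)}{\Delta_++\Delta_-}\ge0$, and
\begin{align*}
\Phi(X_+,t-s)+\Phi(X_-,t-s)\ge2\Phi(X,t)+Q(\Delta_+)+Q(\Delta_-).
\end{align*}
By Step 2 and \eqref{goodB}, one of $X_\pm$ satisfies \eqref{claim2}. This proves the claim.
\end{proof}

\section{Optimal coefficients of the RNSP and the RNNM model}\label{S3}
Our first main result holds for every linear map, with no assumption on its structure or conditioning.

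\begin{theorem}\label{T1}
For every $0<\gamma<1$ there is an integer $k_0$ with the following property. Let $n_1\le n_2$ and $k_0n_2\le m\le n_1n_2/k_0$. Then the kernel of every linear map $\A:\R^{n_1\times n_2}\to\R^m$ contains some $H\ne0$ with
\begin{align}\label{main}
\|H_{[k_0]}\|_F\ge(1-\gamma)\frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt m}\,\|H\|_* .
\end{align}
Moreover:

(i) If $\A$ has the RNSP of order $k\ge k_0$, then $\beta_2\ge(1-\gamma)\tau\sqrt k$.

(ii) If $k\ge1$ and an arbitrary decoder $\bm b\mapsto X^\sharp$ satisfies \eqref{error} for all $X$ and $\bm e$, at some fixed $\epsilon\ge0$, then $C_1\ge(1-\gamma)\tau\sqrt k$.

(iii) If $\sum_i\|A^{(i)}\|_F^2\le n_1n_2$, then also $\beta_1\ge1$ in (i), and $C_2\ge1$ in (ii) when $\epsilon>0$.
\end{theorem}

The matching upper bound follows from Gordon's theorem.

\begin{theorem}\label{T2}
With probability at least $1-\lceil\sqrt m\rceil e^{-\sqrt m/2}$, a Gaussian map has the following properties for every $k$ with $\rho:=3m^{-1/4}+2\tau\sqrt k<1$. It has the RNSP of order $k$ with
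\begin{align*}
\beta_1=\frac1{1-\rho},\qquad\beta_2=\frac{\tau\sqrt k}{1-\rho}.
\end{align*}
For all $X$, all $\|\bm e\|_2\le\epsilon$ and all $\lambda>0$, every solution of \eqref{RNNM} satisfies
\begin{align}\label{rnnmbound}
\|X^\sharp-X\|_F\le\frac1{1-\rho}\left(2\tau\|X-X_{[k]}\|_*+\frac{(\lambda+\tau\epsilon)^2}{2\tau\lambda}\right).
\end{align}
\end{theorem}

\begin{remark}
Let $k\to\infty$, $kn_2/m\to0$ and $m/(n_1n_2)\to0$. Then $\rho\to0$, and a Gaussian map meets the normalization in (iii) up to a factor $1+o(1)$ with high probability. So the best RNSP coefficients of a normalized map are $\beta_1\sim1$ and $\beta_2\sim\tau\sqrt k$, and a Gaussian map attains both at once. For $\epsilon>0$, the choice $\lambda=\tau\epsilon$ turns \eqref{rnnmbound} into
\begin{align*}
\|X^\sharp-X\|_F\le(2+o(1))\big(\tau\|X-X_{[k]}\|_*+\epsilon\big).
\end{align*}
By Theorem \ref{T1}, no normalized map and no decoder can lower either term by more than a factor $2+o(1)$.
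\end{remark}

\begin{remark}
Projecting a random rank-one matrix onto $\ker\A$ gives \eqref{main} with $\sqrt{n_2}$ in place of $\sqrt{n_1}+\sqrt{n_2}$. For square matrices, that elementary bound would allow a designed map to match the Gaussian coefficient with a quarter of the measurements. Theorem \ref{T1} excludes a saving by any fixed fraction. It does not determine the threshold for exact recovery, where $k$ is proportional to $m/n_2$, and the value of $k_0$ given by the proof is very large.
\end{remark}

We now prove the two theorems. We use the Marchenko--Pastur theorem \cite{BS} in the following form. If $n_1\to\infty$ and $n_1/n_2\to y\in[0,1]$, then the expected empirical distribution of the singular values of $G/\sqrt{n_2}$ converges, weakly and with all moments, to a law $\mu_y$ with support $[1-\sqrt y,1+\sqrt y]$.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that \eqref{main} fails for some $\gamma$ and every $k_0$. We obtain a sequence of counterexamples along which $k_0\to\infty$, $m/n_2\to\infty$ and $m/N\to0$. In particular $n_1\to\infty$. After passing to a subsequence, $n_1/n_2\to y$.

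Put $a=(1-\gamma/3)(1+\sqrt y)$. Choose $g_0$ as in the definition of admissibility, equal to zero on $[-a,a]$ and positive elsewhere. Then $\zeta=\int g_0\,d\mu_y>0$. Let
\begin{align*}
g(x)=\frac{\zeta x^2}{4a^2}+g_0(x),\qquad\theta=\min\{\gamma/3,\zeta/4\},\qquad p=1 .
\end{align*}
On $K$ we have $f/n\le\zeta/4$. Far enough along the sequence, $\E f(G/\sqrt\nu)/n\ge3\zeta/4$ and $\Lambda m/N\le\zeta/4$, so \eqref{hyp} holds. The integer $k_1$ of Lemma \ref{L3} is fixed, so eventually $k_0\ge k_1$ and $m\ge k_1n_2$. The lemma then gives a nonzero $H\in\ker\A$ with
\begin{align*}
\|H_{[k_0]}\|_F\ge(1-\gamma/3)^2(1+\sqrt y)\sqrt{n_2/m}\,\|H\|_* .
\end{align*}
The right-hand side eventually exceeds $(1-\gamma)\tau\|H\|_*$. This contradiction proves \eqref{main}.

For (i), insert $H$ into the RNSP. For (ii), the matrices $\pm rH$ both give $\bm b=0$ when $\bm e=0$, so the decoder has error at least $r\|H\|_F$ on one of them. Let $r\to\infty$ in \eqref{error}.

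For (iii), some matrix unit $E$ has $\|\A(E)\|_2\le1$. Inserting $E$ into the RNSP gives $\beta_1\ge1$. Both $\epsilon E$ and $-\epsilon E$ are consistent with $\bm b=0$, which gives $C_2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Assume \eqref{gordon} with $p=1$, and recall that $\omega_\infty/\sqrt m\le\tau$. The RNSP follows from $\|H\|_*\le\sqrt k\|H\|_F+\|H-H_{[k]}\|_*$.

Now let $H=X^\sharp-X$ and $x=\|\A(H)\|_2$. As in \cite{WZW}, the optimality of $X^\sharp$ and Mirsky's inequality for the nuclear norm give
\begin{align*}
x^2-2\epsilon x\le2\lambda\big(\|X\|_*-\|X+H\|_*\big)\le2\lambda\big(2\|H_{[k]}\|_*-\|H\|_*+2\|X-X_{[k]}\|_*\big).
\end{align*}
We solve this for $\|H\|_*$ and substitute into \eqref{gordon}:
\begin{align*}
(1-\rho)\|H\|_F\le2\tau\|X-X_{[k]}\|_*+x+\frac{\tau(2\epsilon x-x^2)}{2\lambda}.
\end{align*}
Maximizing the right-hand side over $x$ gives \eqref{rnnmbound}.
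\end{proof}

\section{Exact asymptotics of Gelfand widths}\label{S4}
The $m$th Euclidean Gelfand width of the unit $p$-ball of $\mathcal E$ is
\begin{align*}
d^m_p(\mathcal E)=\inf_{\A}\ \sup\{\|H\|_F:\ H\in\ker\A,\ \|H\|_p\le1\},
\end{align*}
where the infimum is over all linear maps $\A:\mathcal E\to\R^m$. Our second main result states that, in the ranges below, a random subspace attains this infimum asymptotically.

\begin{theorem}\label{T3}
Fix $1\le p<2$ in the matrix case, or $1<p<2$ in the vector case. If $m/(\nu n^{2/q})\to\infty$ and $m/N\to0$, then
\begin{align*}
d_p^m(\mathcal E)=(1+o(1))\frac{\E\|G\|_q}{\sqrt m}.
\end{align*}
In particular, under these assumptions,
\begin{align*}
d_1^m(\R^{n_1\times n_2})\sim\frac{\sqrt{n_1}+\sqrt{n_2}}{\sqrt m},\qquad
d_p^m(\R^N)\sim\frac{(N\,\E|\xi|^q)^{1/q}}{\sqrt m}\quad(1<p<2).
\end{align*}
\end{theorem}

\begin{theorem}\label{T4}
For every $0<\gamma<1$ there is $L_0$ with the following property. If $L\ge L_0$ is fixed, $m\to\infty$ and $N/m\to L$, then eventually
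\begin{align*}
(1-\gamma)\sqrt{\frac{2\log L}m}\le d_1^m(\R^N)\le(1+\gamma)\sqrt{\frac{2\log L}m}.
\end{align*}
\end{theorem}

\begin{remark}
In Theorem \ref{T3}, $\E\|G\|_q$ has order $\sqrt\nu\,n^{1/q}$, so the first assumption says that the stated value tends to zero. When $m/N\to0$, this assumption is also necessary for the width to tend to zero. Indeed, the width is nonincreasing in $m$, so Theorem \ref{T3} bounds it away from zero when $m/(\nu n^{2/q})$ stays bounded and $n\to\infty$. For bounded $n$ the width is at least $n^{1/2-1/p}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T3}]
The upper bound is Lemma \ref{L1}(ii). For $p=1$, the lower bound follows from Theorem \ref{T1} and $\omega_\infty\le\sqrt{n_1}+\sqrt{n_2}$.

Let $p>1$. The assumptions force $n\to\infty$. In the matrix case it suffices to consider subsequences along which $n_1/n_2\to y$, and we put $\mu=\mu_y$. In the vector case, let $\mu$ be the law of $|\xi|$. Put $a_0=(\int x^q\,d\mu)^{1/q}$. Jensen's inequality and the convergence of moments give
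\begin{align}\label{omega}
\omega_q\le(a_0+o(1))\sqrt\nu\,n^{1/q}.
\end{align}

Fix $0<a<a_0$. Define $g_0$ by $g_0''(x)=q(q-1)|x|^{q-2}\chi(x)$, where $0\le\chi\le1$ is smooth, even and compactly supported away from the origin. Then $g_0(x)\le|x|^q$. By monotone convergence, we can choose $\chi$ and then $c>0$ so that
\begin{align*}
\int g_0\,d\mu>a^q+ca^2 .
\end{align*}
Let $g(x)=cx^2+g_0(x)$. Since $q>2$, we have $f/n\le a^q+ca^2$ on $K$. Hence \eqref{hyp} eventually holds for every sufficiently small fixed $\theta$. Lemma \ref{L3} gives $d_p^m(\mathcal E)\ge(1-\theta)an^{1/q}\sqrt{\nu/m}$ eventually.

Let $\theta\to0$ and $a\to a_0$. Together with the upper bound and \eqref{omega}, this shows that both $d_p^m(\mathcal E)$ and $\omega_q/\sqrt m$ are asymptotic to $a_0n^{1/q}\sqrt{\nu/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
For the lower bound, put $a=(1-\gamma/2)\sqrt{2\log L}$. Fix a nonzero smooth function $0\le\psi\le1$ supported in $[0,1]$, and define $g_0$ by $g_0''(x)=\psi(|x|-a)$. Then $g_0$ vanishes on $[-a,a]$, and $g_0(x)\ge c_1$ for $|x|\ge a+1$, where $c_1>0$ depends only on $\psi$. Since $\mathbb P(|\xi|\ge a+1)=L^{-(1-\gamma/2)^2+o(1)}$ as $L\to\infty$, we have $\E g_0(\xi)\ge5/L$ for large $L$.

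Take $g(x)=cx^2+g_0(x)$ with $c=\min\{1/2,1/(La^2)\}$, and take $\theta=\min\{\gamma/2,1/L\}$. Then $f/n\le1/L$ on $K$ and $\Lambda\le2$. Eventually $\Lambda m/N\le3/L$, so \eqref{hyp} holds. Lemma \ref{L3} gives $\sqrt m\,d_1^m(\R^N)\ge(1-\theta)a\ge(1-\gamma)\sqrt{2\log L}$.

For the upper bound, put $b=\sqrt{2\log L}$, $r=\sqrt m/((1+\gamma)b)$ and $S=\{H:\|H\|_F=1,\ \|H\|_1\le r\}$. We truncate the entries of $G$ at level $b$ and use $\E(|\xi|-b)_+^2\le2e^{-b^2/2}/b^3$. Eventually,
\begin{align*}
\E\max_{H\in S}\ip GH\le br+\sqrt{N\,\E(|\xi|-b)_+^2}\le\Big(\frac1{1+\gamma}+2b^{-3/2}\Big)\sqrt m .
\end{align*}
For large $L$ the bracket is less than one. By Lemma \ref{L1}(i), some map then has a kernel that misses $S$. Hence $d_1^m(\R^N)\le1/r$.
\end{proof}

\section{Conclusion and future work}\label{S5}
For $1\ll k\ll m/n_2$ and $m\ll n_1n_2$, we have determined the best RNSP coefficients among all normalized linear maps. Gaussian maps attain them, and the RNNM model is then within a factor $2+o(1)$ of every other map and decoder. The same argument gives the exact asymptotics of the Euclidean Gelfand widths of Schatten and $\ell_p$ balls in the ranges of Theorems \ref{T3} and \ref{T4}.

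Three questions remain. We do not know the best coefficients when $k$ is bounded, when $k$ is proportional to $m/n_2$, or when $m$ is proportional to $n_1n_2$. We do not know whether some decoder removes the factor $2$. Finally, Theorem \ref{T4} does not cover the case in which $N/m$ grows like a power of $m$.

\end{document}
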